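# Strictly Feasible Convex Problems on Hadamard Manifolds Reduce to Positive Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be an $n$-dimensional Hadamard manifold, scaled so that its curvature tensor and the first covariant derivative of that tensor have norm at most one on a ball of radius $5R$, $R\ge1$. For $0<\varepsilon\le1$ we construct one complete manifold of positive sectional curvature to which every convex 1-Lipschitz function on $M$ lifts as a convex function, with error at most $\varepsilon$ on the concentric ball of radius $R$. Its dimension is linear in $n$ and in $\log(1/\varepsilon)$, and polynomial in $R$. As a consequence, the subgradient method of Bento and Melo for nonnegative curvature solves, in finitely many steps, any convex feasibility problem on a Hadamard manifold that has a Slater point. If all derivatives of the curvature are bounded, the number of moves has a bound independent of $n$. We also give Hadamard manifolds on which, at a fixed accuracy, every constraint-by-constraint Euclidean reformulation has dimension and condition number exponential in $n$.

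**Key words:** Feasibility problem, Subgradient algorithm, Hadamard manifolds, Positive curvature, Convex reformulation.

## 1 Introduction

Let $f_1,\dots,f_m$ be convex functions on a complete Riemannian manifold $M$. The convex feasibility problem asks for
$$x\in M\quad\text{such that}\quad f_i(x)\le0,\qquad i=1,\dots,m.$$
Bento and Melo [1], building on Ferreira and Oliveira [2], solved it by a cyclic subgradient method when $M$ has nonnegative sectional curvature. Under Slater's condition their Algorithm 2 stops after finitely many steps. Their motivation was that a well chosen metric can make nonconvex constraints convex.

This raises the question of which problems can be made convex in nonnegative curvature. The class might be small. The hypothesis appears to exclude the curved Hadamard manifolds, such as the positive definite matrices, on which many applications are posed. Moreover, the example in [1] is flat, so it amounts to a Euclidean change of variables.

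Negative curvature has been treated by adapting the algorithm and its analysis [3, 4, 5, 6]. One can instead try to change the manifold. For constant curvature this is done with projective charts [7, 8], and Beltrami's theorem shows that such charts exist in no other case. The search for a metric or a connection that makes a single function convex is studied in [9, 10].

We prove that positive curvature contains the convexity of every ball in every Hadamard manifold, to any prescribed accuracy. Let $M$ be a Hadamard manifold of dimension $n$, and let $R\ge1$ and $0<\varepsilon\le1$. Suppose that $|\mathrm{Rm}|\le1$ and $|\nabla\mathrm{Rm}|\le1$ on $B(o,5R)$, which can always be arranged by scaling. Theorem 4.1 gives a complete manifold $N$ of positive curvature with
$$\dim N\le Cn\,R^2\log(2R)\,\big(R^5+\log(1/\varepsilon)\big),$$
a map $\pi:N\to M$, and a function $p\ge0$ on $N$, such that
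$$f\circ\pi+Lp\ \text{ is convex whenever $f$ is convex and $L$-Lipschitz.}$$
Every point of $B(o,R)$ has a preimage at which $p\le\varepsilon$. None of these objects depends on $f$. For small $\varepsilon$, a problem with a Slater point in $B(o,R)$ therefore becomes a problem to which [1] applies. If all derivatives of the curvature are bounded, the bound on the number of moves does not depend on $n$ or $m$ (Corollary 4.1).

The map $\pi$ cannot be totally geodesic, since such a map from positive curvature to a Hadamard manifold is constant [11]. Nor can $N$ be a Euclidean space. Theorem 5.1 gives examples in which $N$ has dimension $O(n)$ and bounded condition number, whereas every constraint-by-constraint Euclidean reformulation has dimension and condition number at least $e^{cn}$. Earlier lower bounds for Euclidean convex representations, such as [12, 13], concern problems with no Riemannian formulation attached.

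These results describe the scope of convexity in positive curvature. Our dimension-free constants are very large, we do not estimate the cost of computing geodesics in $N$, and we claim no speed-up over [3, 4, 5, 6].

Several ingredients have precedents. The metrics of Section 3 are related to the connection metrics of [14, 15], and completion by a convex graph is a classical device, cf. [16]. The use of convex functions and of continuation in the boundary data is inspired by work on martingales with prescribed limit [17, 18]. The last step of the lower bound uses standard arguments for sign rank and margin [19, 20, 21].

Section 2 fixes notation and proves an estimate for the exponential map. Section 3 shows that connections of a triangular form are limits of positively curved Levi-Civita connections. Section 4 approximates $M$ by a triangular connection and proves the main result. Section 5 contains the lower bound.

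## 2 Preliminaries on Riemannian geometry

For standard facts we refer to [22]. Balls $B(o,R)$ are closed, and $C,c$ denote positive absolute constants unless stated otherwise. The norm of a tensor, or of a higher derivative, is always its operator norm as a multilinear map.

In coordinates, for constant vectors $a,b,e,v$ and Christoffel symbols $\Gamma$,
$$
\begin{aligned}
g(\mathrm{Rm}(a,b)e,v)={}&\tfrac12\big[\partial_a\partial_e g(b,v)+\partial_b\partial_v g(a,e)-\partial_a\partial_v g(b,e)-\partial_b\partial_e g(a,v)\big]\\
&+g(\Gamma(a,e),\Gamma(b,v))-g(\Gamma(a,v),\Gamma(b,e)).
\end{aligned}\tag{1}
$$

Until the end of Section 4, $M$ is an $n$-dimensional Hadamard manifold, that is, a complete simply connected manifold of nonpositive sectional curvature. We fix $o\in M$, $R\ge1$ and $0<\varepsilon\le1$, and we always assume:

**H1.** *$|\mathrm{Rm}|\le1$ and $|\nabla\mathrm{Rm}|\le1$ on $B(o,5R)$.*

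The dimension-free estimates also use:

**H2.** *$|\nabla^j\mathrm{Rm}|\le c_j$ on $M$ for every $j\ge0$.*

After scaling, both hold on every symmetric space of noncompact type, with $c_j=0$ for $j\ge1$.

We identify $M$ with $\mathbb R^n=T_oM$ by $\exp_o$. We identify each tangent space with $\mathbb R^n$ by parallel transport along rays from $o$. Covariant differentiation along a curve $y$ is then $D_t=\frac d{dt}+\omega(\dot y)$, with $\omega$ skew-symmetric.

**Uniform bounds.** Under H2, a positive number is *uniform* if it and its reciprocal are bounded in terms of $R,\varepsilon,(c_j)$ alone. A smooth map between Euclidean spaces is *uniform* if each of its derivatives, including that of order zero, has a uniform bound on the part of its domain within any uniform distance of the origin. For a metric we require the same of its inverse. By the chain rule and Gronwall's inequality, uniformity is preserved by composition, by differentiation, and by solving differential equations whose solutions stay in such a region for a uniform time.

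The metric of $M$, the coframe $e$ of the radial frame, and $\omega$ are uniform. Indeed, for fixed $x,v$ the functions $a(t)=te_{tx}(v)$ and $b(t)=t\omega_{tx}(v)$ solve Cartan's equations
$$\dot a=v+bx,\qquad \dot b=\mathrm{Rm}(x,a),\qquad a(0)=0,\quad b(0)=0.$$
The coordinate derivative of $\nabla^j\mathrm{Rm}$, written in the frame, is expressed without traces through $\nabla^{j+1}\mathrm{Rm}$, $\nabla^j\mathrm{Rm}$, $e$ and $\omega$. Induction on the order gives the bounds, and $|e(v)|\ge|v|$ controls the inverse. Hence $(y,w)\mapsto\exp_yw$ is uniform too.

Without H2, all assertions about uniformity should be ignored, and the constants needed in the proofs exist by compactness.

Along a curve $y$ in $B(o,5R)$ put
$$G=|\dot y|^2,\qquad Jw=-\mathrm{Rm}(w,\dot y)\dot y.$$
The operator $J$ is symmetric, and $0\le J\le G\,\mathrm{Id}$.

**Lemma 2.1.** *Let $w$ be a vector field along a curve $y$, and let $z=\exp_yw$. At any time at which $y\in B(o,4R)$ and $|w|\le1$,*
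$$|D_t\dot z|\le C_0\Big(|D_t\dot y+D_t^2w-Jw|+|w|^2|D_t\dot y|+|D_tw|^2+|w|^2G\Big),$$
*where $C_0$ is an absolute constant.*

*Proof.* Let $\gamma(\sigma,t)=\exp_{y(t)}(\sigma w(t))$, $V=\partial_\sigma\gamma$, $Y=\partial_t\gamma$ and $Z=D_tY$. In this proof a prime denotes $D_\sigma$. The Jacobi equation $Y''=-\mathrm{Rm}(Y,V)V$ gives, for $0\le\sigma\le1$,
$$|Y|\le C(|\dot y|+|D_tw|),\qquad |Y'|\le C(|D_tw|+|w|^2|\dot y|).$$
Commuting derivatives, we get $Z'=D_tY'+\mathrm{Rm}(V,Y)Y$. Thus
$$Z(0)=D_t\dot y,\qquad Z'(0)=D_t^2w-Jw.$$
Differentiating once more, and using the Jacobi equation, $D_tV=Y'$ and H1, we obtain
$$|Z''|\le|w|^2|Z|+5|w||Y||Y'|+2|w|^2|Y|^2\le |w|^2|Z|+CQ,$$
where $Q=|D_tw|^2+|w|^2G$. Gronwall's inequality gives $|Z|\le C(|Z(0)|+|Z'(0)|+Q)$. The lemma now follows from $|Z(1)|\le|Z(0)+Z'(0)|+\sup|Z''|$. ∎

## 3 Convexity and triangular connections

Suppose that a manifold carries a torsion-free connection. For a smooth function $u$ and a smooth map $\pi$ into $M$, we write
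$$u''=\frac{d^2}{dt^2}(u\circ\gamma),\qquad \pi''=D_t\frac d{dt}(\pi\circ\gamma),$$
where $\gamma$ is a geodesic. Both are quadratic forms in $\dot\gamma$. An inequality between such expressions *holds on a set* if it holds for all tangent vectors at points of that set.

**Lemma 3.1.** *Let $N$ be a Riemannian manifold, and let $\pi:N\to M$ and $p:N\to\mathbb R$ be smooth with $p''\ge|\pi''|$. If $f$ is convex on $M$ and $L$-Lipschitz near $\pi(N)$, then $f\circ\pi+Lp$ is convex.*

*Proof.* Let $\gamma$ be a geodesic, $y=\pi\circ\gamma$ and $s\in\partial f(y(t_0))$. The smooth function
$$t\mapsto f(y(t_0))+\langle s,\exp_{y(t_0)}^{-1}y(t)\rangle+Lp(\gamma(t))$$
touches $(f\circ\pi+Lp)\circ\gamma$ from below at $t_0$. Its second derivative there is $\langle s,\pi''\rangle+Lp''\ge0$. A continuous function of one variable with such a minorant at every point is convex. ∎

**Definition 3.1.** Write $\mathbb R^d=E_1\times\dots\times E_T$, with block coordinates $w_1,\dots,w_T$. A torsion-free connection is *triangular* if its geodesic equations have the form
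$$\Big(\frac d{dt}+A_j(\dot x)\Big)^2w_j=S_j(\dot x,\dot x),\qquad x=(w_1,\dots,w_{j-1}),\qquad j=1,\dots,T.$$
Here $A_j$ is a smooth one-form on $E_1\times\dots\times E_{j-1}$ with values in the skew-symmetric operators on $E_j$, and $S_j$ is a smooth symmetric two-tensor on the same space with values in $E_j$. The connection is *uniform* if $T$ and all $A_j,S_j$ are uniform.

No sign or smallness condition is imposed on $S_j$.

**Lemma 3.2.** *For a triangular connection and a ball $\mathcal B$ about the origin, there is a smooth $\rho\ge0$ with $\rho''\ge|\dot\gamma|^2$ on $\mathcal B$. It is uniform if the connection and the radius are.*

*Proof.* On $\mathcal B$ we have
$$(|w_j|^2)''=2|\dot w_j+A_j(\dot x)w_j|^2+2\langle w_j,S_j(\dot x,\dot x)\rangle\ge|\dot w_j|^2-C_j|\dot x|^2$$
for some constant $C_j\ge0$. Put $\rho_0=0$, $\rho_j=|w_j|^2+(C_j+1)\rho_{j-1}$ and $\rho=\rho_T$. ∎

**Proposition 3.1.** *Let a triangular connection, a ball $\mathcal B$ about the origin, and $\eta>0$ be given. There is a metric of positive sectional curvature on $\mathcal B$ whose Christoffel symbols differ from those of the connection by at most $\eta$. If the data are uniform, so are the metric and a positive lower bound for its curvature.*

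*Proof.* We use induction on the number of blocks, starting from a point. Write $(x,w)$ for the coordinates, where $w$ is the last block and has data $A,S$. Let $g$ be the metric in the variables $x$ given by the induction hypothesis, with an accuracy $\eta_1$ fixed below. Let $\kappa>0$ be a lower bound for its curvature, with $\kappa=1$ in dimension at most one. For small $\lambda,s>0$ define
$$\tilde g=g+s^2\Big[(1-\lambda^2|w|^2)\,|dw+Aw|^2+2\langle w,S\rangle-\lambda|w|^2g\Big].\tag{2}$$
Implied constants in this proof depend on bounds for $g,g^{-1},A,S$ and their derivatives, and on the radius of $\mathcal B$. They do not depend on $\lambda$ or $s$.

*The connection.* Write the Euler–Lagrange equations of (2), and divide those for $w$ by $s^2$. This gives a linear system for $(\ddot x,\ddot w)$ whose coefficients are polynomial in $\lambda$ and $s^2$. At $\lambda=s=0$ it consists of the geodesic equation of $g$ and
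$$\Big(\frac d{dt}+A(\dot x)\Big)^2w=S(\dot x,\dot x).$$
That system is block triangular and invertible. Its Christoffel symbols differ from the prescribed ones by at most $(1+\sup|A||w|)\eta_1$, which we make equal to $\eta/2$. Those of $\tilde g$ differ from them by $O(\lambda+s^2)$.

*The curvature.* Fix $x_0$ and put $h=x-x_0$. Substitute $Pw$ for $w$, where
$$P=\exp\big(-A_{x_0}(h)-\tfrac12(\partial_hA)_{x_0}(h)\big).$$
Since $P$ is orthogonal, (2) keeps its form. The new one-form $P^{-1}dP+P^{-1}AP$, which we again call $A$, satisfies $A=0$ and $(\partial_XA)(X)=0$ at $x_0$ for all $X$.

In the coordinates $W=sw$, where $|W|=O(s)$, the metric becomes
$$\tilde g=(1-\lambda|W|^2)g+2s\langle W,S\rangle+\big(1-\lambda^2|W|^2/s^2\big)|dW+AW|^2.$$
Let $X,Y$ denote horizontal vectors, in the $x$ directions and measured by $g$. Let $\xi,\zeta$ denote vertical vectors, in the $W$ directions and measured by the Euclidean norm. Over $x_0$ these directions are orthogonal, and
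$$\tilde\Gamma(X,Y)=\Gamma_g(X,Y)+O(s),\qquad \tilde\Gamma(X,\xi)=O(s),\qquad \tilde\Gamma(\xi,\zeta)=O(\lambda^2/s)$$
for unit vectors. Moreover, $\tilde\Gamma(\xi,\zeta)$ is vertical. Formula (1) now gives the following facts about the curvature tensor $\mathcal R(a,b,e,v)=\tilde g(\widetilde{\mathrm{Rm}}(a,b)e,v)$.

- With four horizontal arguments, it equals the curvature tensor of $g$ up to $O(s)$.
- With exactly three horizontal arguments, it is $O(s)$. With exactly one or two, it is $O(1)$.
- We have $\mathcal R(X,\xi,\xi,X)=(\lambda+O(\lambda^2+s^2))|X|^2|\xi|^2$. Indeed, $\partial_X\partial_\xi\tilde g(X,\xi)$ and $\partial_X^2\tilde g(\xi,\xi)$ vanish, $-\frac12\partial_\xi^2\tilde g(X,X)=\lambda|X|^2|\xi|^2$, and only the vertical part of $\tilde\Gamma(X,X)$ pairs with $\tilde\Gamma(\xi,\xi)$.
- The fibre is totally geodesic, with metric $s^2(1-\lambda^2|w|^2)|dw|^2$. Its curvature is $2\lambda^2s^{-2}(1+O(\lambda^2))$.

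Any two-plane has a basis $X+\xi$, $Y+\zeta$ that is orthonormal for $g+|dW|^2$ and satisfies $X\perp Y$ and $\xi\perp\zeta$. To find it, diagonalize the horizontal quadratic form on the plane. Put
$$a=|X||Y|,\qquad b=|X||\zeta|+|Y||\xi|,\qquad e=|\xi||\zeta|,$$
so that $a^2+b^2+e^2\ge1$. Fix $\lambda$ small. For all small $s$, multilinear expansion gives
$$\mathcal R(X+\xi,Y+\zeta,Y+\zeta,X+\xi)\ge\frac\kappa2a^2+\frac\lambda4b^2+\frac{\lambda^2}{s^2}e^2-O(sab+ae+be).$$
By Young's inequality this is at least $\min(\kappa,\lambda)/8$ once $s$ is small enough. The choices of $\eta_1,\lambda,s$ use only $\eta$, $\kappa$ and the bounds listed above, which proves uniformity. ∎

## 4 The positively curved model: construction and main result

We first approximate $M$ by a triangular connection. The error is measured by the size of a convex function whose second derivative dominates $|\pi''|$.

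**Definition 4.1.** A *model with reach $\alpha\in[0,1]$ and defect $\delta>0$* consists of a triangular connection on $\mathbb R^d$, a smooth map $\pi:\mathbb R^d\to M$, a linear map $q:\mathbb R^n\to\mathbb R^d$, a smooth function $\varphi$, and finitely many smooth functions $b_i$, such that:

1. $\Omega=\{b_i\le1\text{ for all }i\}$ is compact, and $\pi(\Omega)\subset B(o,4R)$;
2. on $\Omega$ we have $b_i''\ge0$, $\ 0\le\varphi\le\delta$ and $\varphi''\ge|\pi''|$;
3. for $|z|\le R$ we have $b_i(q(z))\le0$ and $\pi(q(z))=\alpha z$.

It is *uniform* if all these data are uniform, including the number of functions $b_i$, and $\Omega$ lies in a ball of uniform radius about the origin.

The next lemma is an inexact Newton step. An exact step would add a variable $w$ with $D_t^2w=Jw-\pi''$, which is not a triangular equation. We solve it approximately by a damped iteration, and make each iterate a new block of coordinates.

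**Lemma 4.1.** *There is an absolute $c\in(0,1)$ with the following property. Suppose that a model has reach $\alpha$ and defect $\delta\le cR^{-4}$, and let $\alpha\le\tilde\alpha\le\min(1,\alpha+\delta/R)$. Then there is a model with reach $\tilde\alpha$ and defect $\delta/2$ whose dimension is larger by at most $CnR^2\log(2R)$. It is uniform if $\delta$ and the given model are.*

*Proof.* Let $G,J,D_t$ refer to the image under $\pi$ of a geodesic. Put
$$\Lambda=12R^2,\qquad\theta=\frac1{4\Lambda},\qquad\psi=\tfrac12d^2(o,\pi)+4R\varphi.$$
The function $\frac12d^2(o,\cdot)$ has Hessian at least the metric, and its gradient has norm at most $4R$ on $B(o,4R)$. Therefore
$$0\le\psi\le\Lambda,\qquad\psi''\ge G\qquad\text{on }\Omega.\tag{3}$$

*The new coordinates.* Add blocks $u_0,\dots,u_k\in\mathbb R^n$, with $k$ chosen at the end. Define
$$e_0=u_0,\qquad e_j=(1-\theta)e_{j-1}+\theta u_j,\qquad w=u_0+\theta\sum_{j=1}^ku_j.$$
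Extend the connection by the triangular equations
$$D_t^2u_0=-\pi'',\qquad D_t^2u_j=Je_{j-1}\quad(1\le j\le k).$$
The new geodesics project to the old ones, so the old inequalities remain valid over $\Omega$. Since $e_j-e_{j-1}=\theta(u_j-e_{j-1})$, summation gives
$$\pi''+D_t^2w-Jw=-Je_k.\tag{4}$$
Set
$$\tilde\pi=\exp_\pi w,\qquad\tilde q(z)=\big(q(z),(\tilde\alpha-\alpha)z,0,\dots,0\big).$$
The frame is parallel along rays, so $\tilde\pi(\tilde q(z))=\tilde\alpha z$ for $|z|\le R$.

We keep the old functions $b_i$ and add three more. After introducing each one, we work on the set where it and all earlier ones are at most $1$.

*Control of $u_0$.* We have $\big(\sqrt{\delta^2+|u_0|^2}\big)''\ge-|\pi''|$. Hence
$$b^{(1)}=\delta^{-1}\Big(\sqrt{\delta^2+|u_0|^2}+\varphi\Big)-3$$
has nonnegative second derivative. It is nonpositive at $\tilde q(z)$, because $|u_0|\le\delta$ there. The condition $b^{(1)}\le1$ implies $|u_0|\le4\delta$.

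*Control of the other blocks.* Write $|v|_J^2=\langle Jv,v\rangle$, $\beta=(1-\theta)^k$ and
$$U=\big((1-\theta)^{-j}u_j\big)_{j=1}^k.$$
By the definition of $e_j$,
$$|e_j|_J^2=(1-\theta)^2|e_{j-1}|_J^2+2\theta(1-\theta)\langle u_j,D_t^2u_j\rangle+\theta^2|u_j|_J^2.$$
Multiply by $(1-\theta)^{-2j}$ and sum over $j$. The sum telescopes, and $J\le G\,\mathrm{Id}$ yields
$$2\theta(1-\theta)\langle U,D_t^2U\rangle\ge\beta^{-2}|e_k|_J^2-16\delta^2G-\theta^2G|U|^2.\tag{5}$$

Let $h=h_0(\psi/\Lambda)$, where $h_0\ge\frac12$ is a fixed smooth function with $h_0(t)=2-t$ on $[0,1]$. By (3), $1\le h\le2$ and $-h''\ge G/\Lambda$ on $\Omega$. Also
$$\Big(\frac{|U|^2}h\Big)''=\frac2h\Big|D_tU-\frac{\dot h}hU\Big|^2+\frac2h\langle U,D_t^2U\rangle-\frac{h''}{h^2}|U|^2.$$
Since $(1-\theta)/(2\Lambda)\ge\theta$, the last term here absorbs the last term of (5). It follows that
$$\Phi:=\theta(1-\theta)\frac{|U|^2}h+16\delta^2\psi\qquad\text{satisfies}\qquad\Phi''\ge\tfrac12\beta^{-2}|e_k|_J^2\ge0.\tag{6}$$

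Put $b^{(2)}=\Phi/(16\Lambda\delta^2)-1$. It is nonpositive at $\tilde q(z)$, where $U=0$. The condition $b^{(2)}\le1$ gives
$$0\le\Phi\le32\Lambda\delta^2,\qquad \theta|U|^2\le128\Lambda\delta^2.$$
In particular the new domain is compact. By the Cauchy–Schwarz inequality,
$$|w|\le4\delta+\sqrt\theta\,|U|\le W:=16\sqrt\Lambda\,\delta,$$
and $W\le1$ if $c$ is small.

*The new defect.* Let $\varphi_1=\beta\delta\psi+(\beta/\delta)\Phi$. Then $0\le\varphi_1\le33\beta\Lambda\delta$. By (3) and (6),
$$|Je_k|\le\sqrt G\,|e_k|_J\le\beta\delta G+\frac{|e_k|_J^2}{4\beta\delta}\le\varphi_1''.$$
Using (4) and $J\ge0$, we also obtain
$$|D_tw|^2=\big(\tfrac12|w|^2\big)''-\langle w,D_t^2w\rangle\le\big(\tfrac12|w|^2\big)''+\varphi_1''+W\varphi''.$$
Lemma 2.1 now shows that $|\tilde\pi''|\le\tilde\varphi''$, where
$$\tilde\varphi=C_0\big(2\varphi_1+2W\varphi+\tfrac12|w|^2+W^2\psi\big).$$
The bounds above give
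$$0\le\tilde\varphi\le C(\beta\Lambda+\Lambda^2\delta)\,\delta.$$
This is at most $\delta/2$ if $c$ is small and $k=\lceil4\Lambda\log(C'\Lambda)\rceil$ for a large absolute $C'$.

*Control of the range.* The function $\sqrt{1+d^2(o,\cdot)}$ is smooth, convex and 1-Lipschitz. Therefore
$$b^{(3)}=\sqrt{1+d^2(o,\tilde\pi)}+\tilde\varphi-R-2$$
has nonnegative second derivative, and it is nonpositive at $\tilde q(z)$. The condition $b^{(3)}\le1$ gives $d(o,\tilde\pi)\le R+3\le4R$.

All requirements of Definition 4.1 hold. The new data are given by the displayed formulas, and $k$ does not depend on $n$, so uniformity is preserved. ∎

We can now prove the main result.

**Theorem 4.1.** *Let $M$ be an $n$-dimensional Hadamard manifold satisfying H1 with $R\ge1$, and let $0<\varepsilon\le1$. There are a complete noncompact manifold $N$ of positive sectional curvature and smooth maps*
$$\pi:N\to B(o,4R),\qquad q:B(o,R)\to N,\qquad p:N\to[0,\infty)$$
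*with the following properties.*

(i) *$\dim N\le Cn\,R^2\log(2R)\,\big(R^5+\log(1/\varepsilon)\big)$, with $C$ absolute.*

(ii) *$\pi\circ q$ is the identity, and $p\circ q\le\varepsilon$.*

(iii) *$p''\ge|\pi''|$ on $N$. Hence $f\circ\pi+Lp$ is convex on $N$ for every convex $f:M\to\mathbb R$ that is $L$-Lipschitz on $B(o,5R)$.*

(iv) *There are $r,\ell$ such that $q(B(o,R))\subset B(q(o),r)$ and $|d\pi|+|dp|\le\ell$ on $B(q(o),2r)$. Under H2 they depend only on $R$, $\varepsilon$ and $(c_j)$, and not on $n$.*

*Proof.* *Step 1: a triangular model.* Put $\delta_0=cR^{-4}$. The flat line, with $\pi\equiv o$, $q=0$, $\varphi=0$ and $b_1(x)=x^2$, is a model with reach $0$ and defect $\delta_0$. After $\lceil R/\delta_0\rceil$ applications of Lemma 4.1 with $\delta=\delta_0$, we have reach $1$ and defect $\delta_0/2$.

A further $\lceil\log_2(1/\varepsilon)\rceil$ applications, with the reach unchanged, give defect at most $\varepsilon/2$. The dimension $d\ge2$ of this model satisfies (i). Under H2 the model is uniform.

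*Step 2: positive curvature.* Choose a ball $\mathcal B$ about the origin containing $\Omega$ in its interior. After scaling the function of Lemma 3.2, we have $0\le\rho\le\varepsilon/2$ and $\rho''\ge\mu|\dot\gamma|^2$ on $\mathcal B$, for some $\mu>0$.

Changing the Christoffel symbols by at most $\eta$ changes $u''$ by at most $\eta|du||\dot\gamma|^2$, where $u$ is any of $b_i,\varphi,\rho,\pi$. Proposition 3.1, with $\eta$ small, therefore gives a positively curved metric $g$ on $\mathcal B$ whose geodesics satisfy
$$(b_i+\rho)''\ge0,\qquad(\varphi+\rho)''\ge|\pi''|\qquad\text{on }\Omega.\tag{7}$$

*Step 3: completeness.* Fix a smooth convex nondecreasing function $\chi:(-\infty,1)\to[0,\infty)$ that vanishes on $(-\infty,\frac12]$ and differs from $1/(1-t)$ by a constant near $1$. It satisfies $d\chi/dt\le C(1+\chi)^2$.

Let $N\subset\Omega$ be the component containing $q(B(o,R))$ of the open set
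$$\{x\in\operatorname{int}\mathcal B:\ b_i(x)+\rho(x)<1\text{ for all }i\}.$$
On $N$ define
$$H=\sum_i\chi(b_i+\rho),\qquad\hat g=g+dH^2.$$
The function $H$ is convex for $g$, is proper, and vanishes on $q(B(o,R))$. It is 1-Lipschitz for $\hat g$, so $\hat g$ is complete. As an open subset of $\mathbb R^d$, $N$ is noncompact.

The metric $\hat g$ is induced on the graph of $H$ in $(N,g)\times\mathbb R$. A two-plane tangent to the graph projects injectively to $N$, so its ambient curvature is positive. The second fundamental form is semidefinite. By the Gauss equation, $\hat g$ has positive sectional curvature.

Along a $\hat g$-geodesic $\gamma$,
$$H''=\frac{\operatorname{Hess}_gH(\dot\gamma,\dot\gamma)}{1+|\nabla H|_g^2}\ge0,$$
and the $g$-acceleration of $\gamma$ is $-H''\nabla H$, where $\nabla H$ is the $g$-gradient. Our choice of $\chi$ gives a constant $K$ with
$$\big(|d\pi|_g+|d(\varphi+\rho)|_g\big)|\nabla H|_g\le K(1+H)^2\qquad\text{on }N.$$
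Thus (7) implies, along $\hat g$-geodesics,
$$(\varphi+\rho)''\ge|\pi''|-K(1+H)^2H''.$$
Since $((1+H)^3)''\ge3(1+H)^2H''$, the function
$$p=\varphi+\rho+K\big((1+H)^3-1\big)$$
satisfies $p''\ge|\pi''|$. It is nonnegative, and $p\circ q\le\varepsilon$. Together with Lemma 3.1, this proves (ii) and (iii).

*Step 4: the constants.* Let $r$ bound the lengths of the segments $t\mapsto q(tz)$, for $0\le t\le1$ and $|z|\le R$. Their lengths for $\hat g$ and $g$ agree. On $B(q(o),2r)$ we have $H\le2r$, so we may take
$$\ell=\sup_\Omega\big(|d\pi|_g+|d(\varphi+\rho)|_g\big)+3K(1+2r)^2.$$
Under H2, the radius of $\mathcal B$ and then $\rho,\mu,\eta,g,K,r,\ell$ are, in turn, uniform. This proves (iv). ∎

**Corollary 4.1.** *In the setting of Theorem 4.1, let $f_1,\dots,f_m$ be convex on $M$ and $L$-Lipschitz on $B(o,5R)$, with $L>0$. Suppose that some $\hat x\in B(o,R)$ satisfies $f_i(\hat x)\le-2L\varepsilon$ for all $i$. Run Algorithm 2 of [1] on $N$, starting at $q(o)$, for the functions*
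$$F_i=f_i\circ\pi+Lp,$$
*with estimates $F_i^*=-L\varepsilon$ and relaxation parameters equal to $1$. It stops after at most $(r\ell/\varepsilon)^2$ moves, at a point $x$ such that $f_i(\pi(x))\le0$ for all $i$. Under H2 this bound depends only on $R$, $\varepsilon$ and $(c_j)$.*

*Proof.* The functions $F_i$ are convex, and $F_i(q(\hat x))\le-L\varepsilon$. The algorithm visits the constraints cyclically. When $F_i(x)>0$, it takes $s\in\partial F_i(x)$ and moves to
$$x^+=\exp_x\Big(-\frac{F_i(x)+L\varepsilon}{|s|^2}\,s\Big).$$
As in [1, Lemma 5.1], Toponogov's theorem and the subgradient inequality give
$$d^2(x^+,q(\hat x))\le d^2(x,q(\hat x))-\frac{(F_i(x)+L\varepsilon)^2}{|s|^2}.$$
The iterates therefore stay in $B(q(o),2r)$, where $|s|\le L\ell$. Each move lowers the squared distance, initially at most $r^2$, by at least $\varepsilon^2/\ell^2$. After the last move, $f_i(\pi(x))\le F_i(x)\le0$ for all $i$. ∎

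Any finite convex system with a Slater point on a Hadamard manifold meets these hypotheses, after scaling, for suitable $R$, $L$ and $\varepsilon$.

**Remark 4.1.** Minimization transfers in the same way. If $f$ is as in (iii) and has a minimizer in $B(o,R)$, then $\pi$ maps any $\delta$-minimizer of $f\circ\pi+Lp$ to a $(\delta+L\varepsilon)$-minimizer of $f$.

## 5 Euclidean reformulations and a lower bound

We now allow each constraint to be translated into a Euclidean one in an arbitrary way, with no map between the spaces. As in Theorem 4.1, the translation may not depend on which constraints are imposed together. Without that requirement, a solution could be built into the translation.

**Definition 5.1.** Let $(f_a)$ be a finite family of functions on a manifold with base point $o$, and let $\varepsilon>0$. A set $I$ of indices is an *$\varepsilon$-Slater set* if some point of $B(o,2)$ satisfies $f_a\le-2\varepsilon$ for all $a\in I$. A *Euclidean reformulation at accuracy $\varepsilon$* is a family of convex functions $F_a$ on a real Hilbert space $\mathcal H$ such that:

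1. every $\varepsilon$-Slater set $I$ has a point $q_I$ with $F_a(q_I)\le-1$ for all $a\in I$;
2. whenever $\{f_a\le0:a\in I\}$ has no solution, neither has $\{F_a\le0:a\in I\}$.

Its *condition number* is the infimum of $r\ell$ over all $r,\ell$ such that the $q_I$ can be chosen in one ball of radius $r$ on which all $F_a$ are $\ell$-Lipschitz.

Throughout this section, $t=1/100$ and $\eta=t^2/128$.

**Lemma 5.1.** *For large $n$ there are an integer $k\ge e^{cn}$, a finite set $Z$ of unit vectors in $\mathbb R^{n-1}$, and a finite index set $U$ with $|Z|\le2|U|$, together with points $x_u$ of norm $1/10$ and $k$-element sets $Z_u\subset Z$ for $u\in U$, such that:*

(a) *the vectors $e_{uz}=z-x_u$, $z\in Z_u$, have norm in $[\frac12,1]$, and $|\langle e_{uz},e_{uz'}\rangle|\le\eta$ for $z\ne z'$;*

(b) *for $v\ne u$, the distance from $x_u$ to $\operatorname{conv}(\{x_v\}\cup Z_v)$ is at least $1/20$.*

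*Proof.* Put
$$l=\lfloor(n-1)/100\rfloor,\qquad n'=100l,\qquad k=\lfloor e^{\eta^2n'/8}\rfloor,\qquad V=4k2^l.$$
In the cube with vertices $\{\pm1/\sqrt{n'}\}^{n'}$, choose $V$ vertices and $V$ faces of codimension $l$, independently and uniformly. Let $x_u$ be the centre of the face $u$. Each chosen face has the following three properties with probability tending to one.

First, it contains at least $k$ chosen vertices, because their number is binomial with mean $4k$. Let $Z_u$ consist of the first $k$.

Second, (a) holds. The free coordinates of these vertices are independent random signs, so Hoeffding's inequality bounds the probability of failure by $2k^2e^{-\eta^2n'/2}$.

Third, it shares at most $l/2$ fixed coordinate positions with each other chosen face. The probability of failure is at most $V2^l100^{-l/2}=4k(2/5)^l$.

In some outcome at least $V/2$ faces have all three properties. Let $U$ index them, and let $Z$ be the set of chosen vertices. On the face $v$ we have $\langle\cdot,x_v\rangle=1/100$, whereas $\langle x_u,x_v\rangle\le1/200$. Since $|x_v|=1/10$, this proves (b). ∎

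**Lemma 5.2.** *There are absolute constants $\varepsilon_0\in(0,1)$ and $(c_j)$ with the following property. Split each $Z_u$ in any way into nonempty sets $Z_u^+$ and $Z_u^-$. Then $\mathbb R^n$ has a Hadamard metric satisfying H1 with $o=0$, $R=2$, and H2, and there are convex 1-Lipschitz functions $f_u^\pm$ such that*
$$f_u^\sigma(z,0)\le-2\varepsilon_0\quad(z\in Z_u^\sigma,\ \sigma=\pm),\qquad\max(f_u^+,f_u^-)>0\ \text{ everywhere}.$$

*Proof.* Let $P_u^\sigma=\operatorname{conv}Z_u^\sigma$. For $x^\pm\in P_u^\pm$, property (a) gives $|x^+-x_u|^2\le|x^+-x^-|^2+2\eta$. Consequently,
$$\text{a point within $\eta$ of both $P_u^+$ and $P_u^-$ lies in $B(x_u,t)$.}\tag{8}$$

*A tensor field.* Let $\beta_u$ be a fixed smooth function of $|x-x_u|^2$, equal to $1$ on $B(x_u,t)$ and to $0$ outside $B(x_u,2t)$. Fix a smooth function $\psi\ge0$ equal to $0$ below $t^2/4$ and to $1$ above $t^2/2$. Fix a smooth function $\Theta$ with $\Theta(s)=\operatorname{sign}s$ for $|s|\ge1$. Writing $\sigma_{uz}=\sigma$ for $z\in Z_u^\sigma$, put
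$$\chi_u(x)=\Theta\Big(\sum_{z\in Z_u}\sigma_{uz}\psi(\langle x-x_u,e_{uz}\rangle)\Big),\qquad S=\sum_u\chi_uD^2\beta_u.$$

The summands of $S$ have disjoint supports, by (b). Suppose that $|x-x_u|\le2t$ and that $j$ of the inner products are at least $t^2/4$. Summing them gives $jt^2/4\le2t\sqrt{j+j^2\eta}$, so $j\le128/t^2$. Hence each derivative of $S$ has an absolute bound.

Now let $x$ be within $\eta$ of a point $x'\in P_u^\sigma$, with $t\le|x-x_u|\le2t$. Then $\langle x-x_u,x'-x_u\rangle\ge t^2/2$, so $\langle x-x_u,e_{uz}\rangle\ge t^2/2$ for some $z\in Z_u^\sigma$. For $z\in Z_u^{-\sigma}$ this inner product is at most $2\eta$. Thus $\chi_u(x)=\sigma$. Together with (b), this shows that
$$S=\sigma D^2\beta_u\quad\text{within distance $\eta$ of }P_u^\sigma.\tag{9}$$

*The metric.* Write $X=(x,y)\in\mathbb R^{n-1}\times\mathbb R$. Fix a smooth function $a$ supported in $[-2,2]$ with $a(y)=y$ on $[-1,1]$. For a small absolute constant $\tau$ set
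$$g=|dX|^2-\frac{\tau^2\langle X,dX\rangle^2}{1+\tau^2|X|^2}+2\tau^3a(y)S.$$
For $|X|\ge3$ this is the hyperbolic metric of curvature $-\tau^2$. For $|X|\le3$, formula (1) gives sectional curvature $-\tau^2+O(\tau^3)$. So $g$ is a Hadamard metric satisfying H1, and satisfying H2 with absolute constants.

For $|X|\le3$ its geodesics obey $|\ddot X|\le C_1\tau^2|\dot X|^2$, and hence $(|X|^2)''\ge|\dot X|^2$. Outside that region $\ddot X=\tau^2g(\dot X,\dot X)X$. Therefore $|X|^2$ is convex everywhere. For $|X|\le1$, the last component of the geodesic equation reads
$$\ddot y=\tau^3S(\dot x,\dot x)+\tau^2y|\dot X|^2+O(\tau^4)|\dot X|^2.\tag{10}$$

*The constraints.* With $\operatorname{dist}$ denoting Euclidean distance, define $K_u^\sigma$ by
$$\operatorname{dist}(X,P_u^\sigma\times\{0\})+C_1\tau^2(|X|^2-1)\le0,\qquad\tau^3\beta_u(x)-\sigma y+\tfrac12\tau^3(|X|^2-1)\le0.$$
The first inequality forces $|X|\le1$ and $\operatorname{dist}(X,P_u^\sigma\times\{0\})\le C_1\tau^2\le\eta/2$. Its left side is $g$-convex on the Euclidean unit ball, because the distance is a supremum of affine functions of slope at most one.

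On the set defined by the first inequality, (9) and (10) show that the left side of the second has second derivative at least $(\tau^3/2-O(\tau^4))|\dot X|^2\ge0$. Thus $K_u^\sigma$ is compact and $g$-convex. It contains $Z_u^\sigma\times\{0\}$.

Suppose that $X^\pm\in K_u^\pm$ and $|X^+-X^-|<\tau^3\le\eta/2$. By (8), $\beta_u(x^\pm)=1$. Hence $y^+\ge\tau^3/2$ and $y^-\le-\tau^3/2$, a contradiction. The $g$-distance between $K_u^+$ and $K_u^-$ is therefore at least $\tau^3/2$.

The distance to a closed convex set is convex on a Hadamard manifold. So we may take $f_u^\sigma=d_g(\cdot,K_u^\sigma)-\tau^3/5$ and $\varepsilon_0=\tau^3/10$. ∎

**Theorem 5.1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for every large $n$, some finite family of convex 1-Lipschitz functions on an $n$-dimensional Hadamard manifold has the following two properties.*

(i) *The manifold satisfies the hypotheses of Theorem 4.1 with $R=2$ and $\varepsilon=\varepsilon_0$, and the conclusion holds with $\dim N\le Cn$ and $r\ell\le C$. In particular, Corollary 4.1 solves each $\varepsilon_0$-Slater set in at most $C$ moves.*

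(ii) *Every Euclidean reformulation at accuracy $\varepsilon_0$ has dimension at least $e^{cn}$ and condition number at least $e^{cn}$.*

*Proof.* Use the family of Lemma 5.2. Part (i) holds for every splitting, because the constants $c_j$ are absolute.

For (ii), let $E=\{(u,z):z\in Z_u\}$ and $\nu_0=|U|+|Z|$, so that $|E|\ge k\nu_0/3$. Choose the signs $\sigma_{uz}$ independently and uniformly. All the sets $Z_u^\pm$ are nonempty with probability at least $1-|U|2^{1-k}$, which tends to one.

For $z\in Z$, the constraints $(u,\sigma_{uz})$ with $z\in Z_u$ form an $\varepsilon_0$-Slater set. Let $q_z$ be its point in a reformulation. On the polytope
$$Q_u^\sigma=\operatorname{conv}\{q_z:z\in Z_u^\sigma\}$$
we have $F_u^\sigma\le-1$. The constraints $F_u^+\le0$ and $F_u^-\le0$ have no common solution, so $Q_u^+$ and $Q_u^-$ are disjoint.

*Dimension.* If $\mathcal H=\mathbb R^d$, strict separation gives vectors $w_u$ and numbers $b_u$ such that
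$$\sigma_{uz}=\operatorname{sign}(\langle w_u,q_z\rangle+b_u),\qquad(u,z)\in E.$$
These are the signs of $|E|$ fixed quadratic polynomials in at most $\nu=(d+1)\nu_0$ variables. Warren's theorem [19] states that, for $\nu\le|E|$, they take at most $(8e|E|/\nu)^\nu$ sign patterns without zeros.

For $d=\lfloor k/48\rfloor-1$ we have $\nu\le|E|/16$, so the number of patterns is at most $2^{9|E|/16}$. With probability tending to one, our signs are not among them. Every reformulation then has dimension at least $\lfloor k/48\rfloor$.

*Condition number.* By Hoeffding's inequality and a union bound, with probability at least $1-2^{\nu_0}e^{-2\nu_0}$,
$$\sum_E\sigma_{uz}s_us'_z\le2\sqrt{\nu_0|E|}\qquad\text{for all }s_u,s'_z\in\{\pm1\}.$$
Grothendieck's inequality, whose real constant is less than $2$, then gives
$$\sum_E\sigma_{uz}\langle v_u,v'_z\rangle\le4\sqrt{\nu_0|E|}\,\max_u|v_u|\max_z|v'_z|\tag{11}$$
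for vectors in any real Hilbert space.

Suppose that the $q_z$ lie in a ball of radius $r$, centred without loss of generality at $0$, on which the functions are $\ell$-Lipschitz. The distance between $Q_u^+$ and $Q_u^-$ exceeds $2/\ell$, since otherwise a midpoint would satisfy both constraints. So there are unit vectors $w_u$ and numbers $|b_u|\le r$ with
$$\sigma_{uz}(\langle w_u,q_z\rangle+b_u)\ge1/\ell.$$
Apply (11) to $v_u=(w_u,b_u/r)$ and $v'_z=(q_z,r)$. This yields $|E|/\ell\le8r\sqrt{\nu_0|E|}$, and hence $r\ell\ge\frac18\sqrt{k/3}$.

For large $n$, some choice of signs has all the properties used above. Since $k$ is exponential in $n$, part (ii) follows after decreasing $c$. ∎

## References

[1] Bento, G.C., Melo, J.G.: Subgradient method for convex feasibility on Riemannian manifolds, J. Optim. Theory Appl. **152**, 773-785 (2012)

[2] Ferreira, O.P., Oliveira, P.R.: Subgradient algorithm on Riemannian manifolds, J. Optim. Theory Appl. **97**, 93-104 (1998)

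[3] Wang, X.M., Li, C., Yao, J.C.: Subgradient projection algorithms for convex feasibility on Riemannian manifolds with lower bounded curvatures, J. Optim. Theory Appl. **164**, 202-217 (2015)

[4] Wang, X.M., Li, C., Wang, J.H., Yao, J.C.: Linear convergence of subgradient algorithm for convex feasibility on Riemannian manifolds, SIAM J. Optim. **25**, 2334-2358 (2015)

[5] Zhang, H., Sra, S.: First-order methods for geodesically convex optimization, Conference on Learning Theory (2016)

[6] Bento, G.C., Cruz Neto, J.X., Lopes, J.O., Melo, I.D.L.: Subgradient methods on manifolds with lower bounded curvature, arXiv:2605.24780 (2026)

[7] Martínez-Rubio, D.: Global Riemannian acceleration in hyperbolic and spherical spaces, Algorithmic Learning Theory (2022)

[8] Criscitiello, C., Martínez-Rubio, D., Boumal, N.: Open problem: polynomial linearly-convergent method for geodesically convex optimization?, arXiv:2307.12743 (2023)

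[9] Boumal, N., Criscitiello, C., Rebjock, Q.: Smooth, globally Polyak-Łojasiewicz functions are nonlinear least-squares, arXiv:2604.07972 (2026)

[10] Wang, Y., Ye, K.: The sparseness of g-convex functions, arXiv:2409.14434 (2024)

[11] Vilms, J.: Totally geodesic maps, J. Differential Geom. **4**, 73-79 (1970)

[12] Tancer, M.: Non-representability of finite projective planes by convex sets, arXiv:0908.4038 (2009)

[13] Feldman, V., Guzmán, C., Vempala, S.: Statistical query algorithms for mean vector estimation and stochastic convex optimization, arXiv:1512.09170 (2015)

[14] Strake, M., Walschap, G.: Connection metrics of nonnegative curvature on vector bundles, Manuscripta Math. **66**, 309-318 (1990)

[15] Tapp, K.: Conditions for nonnegative curvature on vector bundles and sphere bundles, Duke Math. J. **116**, 77-101 (2003)

[16] Kronwith, S.: Convex manifolds of nonnegative curvature, J. Differential Geom. **14**, 621-628 (1979)

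[17] Kendall, W.S.: Probability, convexity, and harmonic maps with small image I, Proc. London Math. Soc. **61**, 371-406 (1990)

[18] Picard, J.: Martingales on Riemannian manifolds with prescribed limit, J. Funct. Anal. **99**, 223-261 (1991)

[19] Warren, H.E.: Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. **133**, 167-178 (1968)

[20] Alon, N., Moran, S., Yehudayoff, A.: Sign rank versus VC dimension, arXiv:1503.07648 (2015)

[21] Linial, N., Shraibman, A.: Learning complexity vs communication complexity, Combin. Probab. Comput. **18**, 227-245 (2009)

[22] Sakai, T.: Riemannian Geometry, Translations of Mathematical Monographs **149**, Amer. Math. Soc., Providence (1996)
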